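# Memory, Inertia and the Speed of Learning in Games with Strategic Complementarities

Claude

*Autonomous unpublished manuscript*

This paper studies how long adaptive players need to reach Nash equilibrium in finite games with totally ordered actions and increasing differences. Beliefs may be any fixed monotone function of the last $\rho$ periods that is correct after constant play. Each period, each player independently revises to a best response with probability $\varepsilon\le\frac12$. Let $M$ be the total number of actions less the number of players. For $M\ge4$ and $\rho\ge1/\varepsilon$, the logarithm of the worst-case expected time to a pure equilibrium is of exact order $\varepsilon^2M\rho+\ln(M\rho)$. If also $\varepsilon^2M\rho\le1$, the worst-case time is of order $\varepsilon^2M^2\rho^3$, up to a squared logarithm. For shorter memories the paper gives upper and lower bounds that do not match.

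KEYWORDS: Learning in Games, Strategic Complementarities, Speed of Convergence

---

A convergence theorem supports equilibrium analysis only if the players can be expected to see the convergence happen. Sanchirico (1996) showed that two forces together lead play into a minimal inclusive set. *Feedback* holds play in such a set, and *entropy* brings it there. When actions are totally ordered, the game has strategic complementarities and pure equilibria are strict, these sets are Nash equilibria. His proof, like those of Young (1993) and Hurkens (1995), waits for chance to supply one favorable sequence of moves, and that wait can be exponentially long. He closes by asking how the speed of convergence depends on such parameters as the length of recent history and the amount of entropy. This paper answers a version of that question for games with strategic complementarities, with entropy supplied by the timing of revisions.

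An example will show what to expect. In the RING, $N$ players sit in a circle and choose 0 or 1. Each wants to match her left neighbor, and expects him to do what he did $\rho$ periods ago. In each period she reconsiders with probability $\varepsilon$. If one half of the circle starts at 1 and the other at 0, a wave travels around it. Each end of the wave takes about $\rho$ periods to pass a player, plus a random wait of order $1/\varepsilon$. The duration of the wave, initially of order $N\rho$, thus performs a random walk with steps of order $1/\varepsilon$. Equilibrium arrives when one end catches the other, after about $(\varepsilon N\rho)^2$ steps, or $\varepsilon^2N^2\rho^3$ periods.

The RING is very special. In general each player may respond to everyone, through any monotone function of the whole recent history, and no potential function or conserved quantity need exist. The first result is that, with enough inertia, nothing is much slower than the RING. Write $M=\sum_i(|A_i|-1)$, so that $M=N$ when actions are binary, and let $T$ be the worst-case expected time to equilibrium. For $\rho\ge1/\varepsilon$ and an absolute constant $C$, THEOREM 1 gives

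$$T\le C\,\varepsilon^2M^2\rho^3\,\ln^2(\varepsilon M\rho)\,\exp(10\,\varepsilon^2M\rho).$$

The second result, THEOREM 3, is that the exponential factor is real. Weighted fictitious play in a linear coordination game can cycle for a time exponential in $\varepsilon^2M\rho$. In this range of memories, then, polynomial convergence breaks down at a revision probability of order $\sqrt{\ln(M\rho)/(M\rho)}$. With four players and two actions each, for instance, the worst case takes about $\rho^2$ periods when $\varepsilon=\rho^{-1/2}$, and a time exponential in $\rho^{1/5}$ when $\varepsilon=\rho^{-2/5}$.

The upper bound rests on three observations.

1) *A delay is never undone.* Suppose that every downward move is postponed by $h$ periods throughout one span of memory. Complementarity then keeps the new path above the running maximum of the old one, over the last $h$ periods, forever. Call this a *stretch*. If play keeps oscillating, a stretch permanently raises the average action.

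2) *Stretches occur by chance.* Silencing all downward revisions for a span of memory has probability exponentially small in $\varepsilon N\rho$. But a player's opportunities to move down can instead be passed along a queue, each to the next date at which she wants the same action. Only the start of a queue needs silence, and a new queue starts only at an opportunity to move up. A one-period stretch therefore has probability at least $\exp(-5\varepsilon^2M\rho)$. This is the source of the square.

3) *Bounded quantities cannot absorb many shocks.* The conditional expectation of the average action is a bounded martingale. As long as play oscillates, upward and downward stretches force it to fluctuate. So the oscillation must stop. The exact polynomial comes from adapting $h$ to current activity, because the quantity that measures the effect of a stretch also bounds its price.

Earlier work on these games is largely qualitative. Topkis (1979) and Vives (1990) prove convergence of best responses from extreme starting points, and Milgrom and Roberts (1990) confine adaptive play between the extreme equilibria. Friedman and Mezzetti (2001) and Kukushkin, Takahashi and Yamamori (2005) construct improvement paths to equilibrium, which yield almost sure convergence of random revision.

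The rates I know of use further structure and have no memory. Babichenko (2018) treats aggregative games, Penna and Viennot (2016) treat independent revisions in network games with a potential, and Mossel (2026) treats identical agents who apply a monotone rule to a random sample. Without randomness, even deciding whether simultaneous majority dynamics on a directed network converge is PSPACE-complete (Chistikov et al. (2020)).

Three ideas are borrowed. Comparing a monotone trajectory with its own time shift is the classical way to exclude attracting cycles from cooperative flows (Hirsch (1985)). Forcing fluctuations by coupling a system to a perturbed copy is a general method in probability (Chatterjee (2019)). The slow example represents a signal by a complementary pair, as do Melliti et al. (2016) and Chistikov et al. (2020).

The model is a relative of Sanchirico's rather than a special case. His entropy parameter bounds the probability of an entire profile, and his players may draw their beliefs at random. Here $\varepsilon$ is an individual revision probability and only timing is random. An example in Section 4 shows that the difference matters for speed.

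Section 1 presents the model, and Section 2 constructs and prices the stretch. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 concludes. Two proofs are deferred to appendices.

## 1. GENERAL FRAMEWORK AND ASSUMPTIONS

The stage game has $N\ge2$ players. Player $i$ has actions $A_i=\{0,\dots,m_i\}$, with $m_i\ge1$, and payoff function $\pi_i$. Put $M=\sum_i m_i$. Profiles and sequences of profiles are ordered coordinatewise. The game has *strategic complementarities*: $\pi_i(k+1,a_{-i})-\pi_i(k,a_{-i})$ is nondecreasing in $a_{-i}$.

Order beliefs in $\Delta(A_{-i})$ by first-order stochastic dominance, and let $b_i(\psi)$ be $i$'s largest best response to $\psi$. By increasing differences, $b_i$ is nondecreasing.

A *recent history* is an element of $A^\rho$. Play begins at date 1 from an arbitrary recent history $(a^{1-\rho},\dots,a^0)$.

**ASSUMPTION 1 [Monotone Feedback]:** *Each player $i$ has a nondecreasing belief rule $\psi_i:A^\rho\to\Delta(A_{-i})$, and $\psi_i(a,\dots,a)$ is the point mass on $a_{-i}$ for every $a\in A$.*

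This allows fictitious play over the last $\rho$ periods with any nonnegative weights, which may differ across players and across opponents. It also allows pure lags, and nonlinear rules such as expecting each opponent's highest or lowest recent action. Player $i$'s *target* at date $t$ is

$$g_i^t=b_i\big(\psi_i(a^{t-\rho},\dots,a^{t-1})\big).$$

It is a nondecreasing function of recent history.

**ASSUMPTION 2 [Independent Revision]:** *Independently across players and dates, each player revises with probability $\varepsilon\in(0,\frac12]$. A revising player sets $a_i^t=g_i^t$. Otherwise $a_i^t=a_i^{t-1}$.*

**DEFINITION 1:** A *rest point* is a profile $a$ in which each $a_i$ is the largest best response to $a_{-i}$. The *convergence time* $\tau$ is the first $t\ge0$ at which $a^{t-\rho+1},\dots,a^t$ all equal one rest point. Let $T(M,\rho,\varepsilon)$ be the supremum of $E\tau$ over all games, belief rules and initial histories with these parameters.

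A rest point is a pure Nash equilibrium, and play never changes after $\tau$.

It is convenient to generate play from independent coins $U_i^t$ and $D_i^t$, each equal to 1 with probability $\varepsilon$ and 0 otherwise. A player below her target moves to it if and only if $U_i^t=1$. A player above it moves to it if and only if $D_i^t=1$. This gives the same law of play, and

$$U_i^t=1\ \Rightarrow\ a_i^t\ge g_i^t,\qquad D_i^t=1\ \Rightarrow\ a_i^t\le g_i^t.\tag{1}$$

For each $i$ and $0\le k<m_i$, define the *action bit* $\mathbf 1[a_i^{t-1}>k]$ and the *target bit* $\mathbf 1[g_i^t>k]$. Collect these in $z^t\in\{0,1\}^{2M}$, and write $|z^t|$ for the number of ones. Finally, put

$$K=\varepsilon M\rho .$$

With binary actions, $K$ is the expected number of revisions in one span of memory. Intervals of dates are intervals of integers.

## 2. INTERMEDIATE RESULTS

Throughout this section $\varepsilon\rho\ge1$. Fix an initial history $H$ and an integer $1\le h\le\rho$. Put $w=3\rho$ and $W=[1,w]$.

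### 2.1 Queues and the Stretch

Take three independent arrays of coins $U,D,\tilde D$. We build two paths of play from $H$. The path $x$ is driven by $(U,D)$. The path $y$ is driven by $(U,D')$, where $D'$ is defined recursively as follows.

Consider player $i$ at date $t$, and let $k=g_i^t(y)$. Let $r$ be the last date in $[1,t-1]$ with $U_i^r=1$ and $g_i^r(y)>k$, or $r=0$ if there is none. The *queue* of $(i,t)$ is the list $s_1<\dots<s_j=t$ of dates in $(r,t]$ at which $i$'s target along $y$ equals $k$. Call $r$ the *origin* of the queue and $j$ the *rank* of $(i,t)$. Set

$$D_i'^{\,t}=\begin{cases}\tilde D_i^t& \text{if } t\le\rho+h,\ j\le h,\\ D_i^{s_{j-h}}&\text{if } t\le\rho+h,\ j>h,\\ D_i^{t-h}&\text{if } t>\rho+h.\end{cases}\tag{2}$$

Call $(i,t)$ *risky* if the first line applies and $y_i^{t-1}>k$. Let $B$ be the event that $D_i'^{\,t}=0$ at every risky pair. This event is determined by the coins $(U,D')$ through date $\rho+h$. It is also determined by $(U,D,\tilde D)$ through that date.

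**LEMMA 1 [Stretch]:** *(a) The array $(U,D')$ has the same law as $(U,D)$. (b) On $B$, $z^t(y)\ge z^t(x)$ for all $t\ge1$, and*

$$z^t(y)\ge\max_{t-h\le s\le t}z^s(x)\qquad\text{for all }t>\rho+h.\tag{3}$$

*Proof:* (a) The positions that $y$ reads at date $t$ are determined by coins it has already read. It therefore suffices to show that no position is read twice. The second line of (2) reads $D_i^s$ only at the $h$th successor of $s$ in its queue, and only if $s\le\rho$. The third line reads each date $s>\rho$ once.

(b) We show by induction on $t\ge0$ that, on $B$,

$$y^t\ge x^s\qquad\text{whenever }\max(0,t-h)\le s\le t.\tag{4}$$

The paths agree through date 0. Suppose that (4) holds before $t$. Monotonicity gives $g^s(y)\ge g^s(x)$ for $1\le s\le t$. If $t>\rho+h$ and $s\in[t-h,t]$, then $y^{t-l}\ge x^{s-l}$ for every lag $l\in[1,\rho]$, and so

$$g^t(y)\ge g^s(x).\tag{5}$$

Fix $i$ and let $k=g_i^t(y)$. Suppose first that $y_i$ does not fall at $t$. Then (4) is inherited for $s<t$, and also for $s=t$ unless $x_i$ rises. If $x_i$ rises, then $U_i^t=1$, and (1) gives $x_i^t=g_i^t(x)\le k\le y_i^t$.

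Suppose next that $y_i$ falls, necessarily to $k$. On $B$ it used a coin $D_i^{s^*}=1$ with $1\le s^*\le t-h$. We claim that $g_i^s(x)\le k$ at $s=s^*$ and at every $s\in(s^*,t]$ with $U_i^s=1$.

- If $t>\rho+h$, this follows from (5).
- If $t\le\rho+h$, the definition of the queue gives $g_i^s(y)\le k$ at these dates, and $g_i^s(x)\le g_i^s(y)$.

By (1), $x_i^{s^*}\le k$, and by the claim $x_i$ does not rise above $k$ through date $t$. This proves (4). Statement (b) follows from (4), (5) and $g^t(y)\ge g^t(x)$. ∎

### 2.2 Activity and the Price of a Stretch

For each of the $2M$ bits, count the integers $t$ such that the bit is not constant on $[t-h,t]\cap W$. Let $V_h$ be the sum of these counts, and let $v_h(H)=EV_h$. This definition makes sense for every $h\ge1$.

A bit that changes within $W$ contributes at least $h$ to $V_h$. A change within $[t-2h,t]$ lies within $[t-2h,t-h]$ or within $[t-h,t]$. Hence

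$$v_{2h}(H)\le2v_h(H).\tag{6}$$

We will use the following fact twice.

(∗) *If the action bit and the target bit of $(i,k)$ disagree at a date $t\le2\rho$, then with conditional probability at least $\frac12$ one of them changes within $W$.*

Indeed, if neither changes on $[t,t+\rho]$, the relevant coin must be 0 at $\rho$ consecutive dates. This has probability $(1-\varepsilon)^\rho\le e^{-1}$.

Call $H$ *settled* if, when its last profile is repeated forever, the target profile always equals that profile. From a settled history play never changes, and $\tau\le\rho$ by ASSUMPTION 1. From any other history, play is constant until some target differs from the current action, and this happens by date $\rho$. So (∗) gives

$$v_h(H)\ge h/2\qquad\text{if $H$ is not settled.}\tag{7}$$

**LEMMA 2 [Price]:** $P(B)\ge\exp(-5\varepsilon hK)$ *and* $P(B)\ge1-3\varepsilon v_h(H)$.

*Proof:* For the first bound, condition on $(U,D)$ and run $y$ with $\tilde D$ replaced by zeros. Let $R_0$ be the resulting set of risky pairs. A coin $\tilde D_i^t$ affects play only at a risky pair, so $B$ occurs exactly when $\tilde D$ vanishes on $R_0$.

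A risky pair of player $i$ has one of $m_i$ targets. Its origin is 0 or a date with $U_i^r=1$, and its rank is at most $h$. Therefore

$$E|R_0|\le hM\big(1+\varepsilon(\rho+h)\big)\le3hK.$$

By Jensen's inequality and $1-\varepsilon\ge4^{-\varepsilon}$,

$$P(B)=E(1-\varepsilon)^{|R_0|}\ge4^{-3\varepsilon hK}\ge e^{-5\varepsilon hK}.$$

For the second bound, let $R$ be the set of risky pairs of the actual path $y$. Whether $(i,t)$ is risky is known before its coin is read, so $P(B^c)\le\varepsilon E|R|$. By LEMMA 1(a), $y$ has the true law of play, so it suffices to show that $E|R|\le3EV_h(y)$. Fix $i$ and $k<m_i$, and consider the risky pairs of $i$ with target $k$.

Take an origin $r\ge1$, and suppose that $e\le h$ of these pairs have that origin. Consider the first $e$ dates after $r$ at which $g_i(y)\le k$. They occur no later than the last of these $e$ risky pairs, and hence before the next origin. Since $g_i^r(y)>k$, each is preceded within $h$ periods by a date in $W$ at which $g_i(y)>k$. Each is thus counted in $V_h(y)$ by the target bit of $(i,k)$, and different origins give different dates. Summing over $(i,k)$, at most $V_h(y)$ risky pairs have a positive origin.

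At most $h$ risky pairs for $(i,k)$ have origin 0. If there is one, the two bits of $(i,k)$ disagree at some date $t\le2\rho$. Apply (∗) at the first such date. The expected number of these pairs is then at most twice the expected contribution of the two bits to $V_h$. Summing over $(i,k)$ completes the proof. ∎

### 2.3 From Stretches to Fluctuations

For $t>h$ define

$$\delta_t^+=\Big|\max_{t-h\le s\le t}z^s\Big|-|z^t|,\qquad \delta_t^-=|z^t|-\Big|\min_{t-h\le s\le t}z^s\Big|.$$

Both are nonnegative, and their sum is the number of bits that are not constant on $[t-h,t]$.

**LEMMA 3 [Fluctuation]:** *Fix a horizon $\bar t\ge w$. Let $f=\sum_{t=1}^{\bar t}|z^t|$ and $F=E[f\mid a^1,\dots,a^w]$. There are functions $\omega^+,\omega^-$ of $(a^1,\dots,a^w)$, with values in $[0,1]$, such that*

$$E\omega^\pm\ge\max\{e^{-5\varepsilon hK},\,1-3\varepsilon v_h(H)\}\qquad\text{and}\qquad E|F-Ef|\ge E\Big[\omega^\pm\sum_{w<t\le\bar t}\delta_t^\pm\Big].$$

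*Proof:* Put $\omega^+=P(B\mid x^1,\dots,x^w)$. LEMMA 2 bounds its mean.

The coins of $y$ after date $w$ are independent of $(B,y^1,\dots,y^w)$. The coins of $x$ after date $w$ are independent of $(B,x^1,\dots,x^w)$. Both paths have the true law. Hence

$$\begin{aligned}E\big[\mathbf 1_B\,(f(y)-f(x))\big]&=E\big[\mathbf 1_B(F(y)-Ef)\big]+E\big[\mathbf 1_B(Ef-F(x))\big]\\&\le E(F-Ef)^++E(Ef-F)^+=E|F-Ef|.\end{aligned}$$

By LEMMA 1(b), the left side is at least $E[\mathbf 1_B\sum_{w<t\le \bar t}\delta_t^+(x)]$. Given $x^1,\dots,x^w$, the rest of $x$ is independent of $B$, so $\mathbf 1_B$ may be replaced here by $\omega^+$.

For $\omega^-$, reverse the order of every action set. Targets remain nondecreasing functions of recent history, which is the only property of them used in LEMMAS 1 and 2, and $V_h$ is unchanged. ∎

## 3. CONVERGENCE AND ITS SPEED

We now cut time into windows and assign each a scale $h$. The scale is small enough that a stretch is affordable in that window, and large enough that the window would register a stretch made earlier. Every pair of windows with the same scale then contributes to the fluctuation of one bounded martingale.

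**THEOREM 1 [Speed of Convergence]:** *There is an absolute constant $C$ with the following property. In any game of Section 1, under ASSUMPTIONS 1 and 2 with $\rho\ge1/\varepsilon$, and from any initial history,*

$$E\tau\le C\,\rho\,K^2(\ln K)^2\,e^{10\varepsilon K},\qquad K=\varepsilon M\rho .$$

*Proof:* Note that $K\ge2$.

*Step 1: Scales.* Put $h_0=\max\{1,\lfloor1/(\varepsilon K)\rfloor\}$. The *scale* of an unsettled history $H$ is the least $h\in\{h_0,2h_0,4h_0,\dots\}$ with

$$\varepsilon v_h(H)\ge\tfrac1{12}.\tag{8}$$

It exists by (7), which also shows that a scale $h>h_0$ satisfies $h<1/(3\varepsilon)$. So every scale is at most $1/\varepsilon\le\rho$. Since $h_0\ge1/(2\varepsilon K)$, at most $\Lambda=\log_2(2K)$ scales are possible.

If the scale is $h>h_0$, then minimality and (6) give $\varepsilon v_h(H)<\frac16$. If it is $h_0$, then $\varepsilon h_0K\le1+\varepsilon K$. In either case LEMMA 3, applied at the scale of $H$, gives

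$$E\omega^\pm\ge\beta:=e^{-5-5\varepsilon K}.\tag{9}$$

*Step 2: A bounded martingale.* Fix $n\ge1$. For $1\le\ell\le n$, let window $\ell$ be the interval $((\ell-1)w,\ell w]$, and let $H_\ell$ be the recent history with which it begins. Let $\mathcal F_\ell$ be generated by play through date $\ell w$. Put

$$f=\sum_{t=1}^{nw+\rho}|z^t|,\qquad X_\ell=E[f\mid\mathcal F_\ell]-E[f\mid\mathcal F_{\ell-1}].$$

Since $0\le f\le8Mn\rho$, its standard deviation is at most $4Mn\rho$. The $X_\ell$ are orthogonal, so by the Cauchy–Schwarz inequality

$$\sum_{\ell=1}^nE|X_\ell|\le4M\rho\,n^{3/2}.\tag{10}$$

*Step 3: Windows of one scale.* Fix a scale $h$. Let $I_\ell$ indicate that $H_\ell$ is unsettled and has scale $h$. This variable is $\mathcal F_{\ell-1}$-measurable. Put $S_h=\sum_{\ell\le n}I_\ell$.

On $\{I_\ell=1\}$, apply LEMMA 3 conditionally on $\mathcal F_{\ell-1}$. We obtain $\mathcal F_\ell$-measurable weights $\omega_\ell^\pm\in[0,1]$, with conditional means at least $\beta$, such that

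$$E\big[I_\ell|X_\ell|\big]\ge E\Big[I_\ell\,\omega_\ell^\pm\sum_{\ell w<t\le nw+\rho}\delta_t^\pm\Big].$$

Define $\Omega_j^\pm=\sum_{\ell\le j}I_\ell\omega_\ell^\pm$ and $\Omega_j=\min(\Omega_j^+,\Omega_j^-)$. Let $\ell(t)$ be the number of windows that end before $t$. Summing over $\ell$ and over the two signs,

$$2\sum_\ell E\big[I_\ell|X_\ell|\big]\ge E\sum_{w<t\le nw+\rho}\Omega_{\ell(t)}\,(\delta_t^++\delta_t^-).$$

Let $V_h^\ell$ be the count $V_h$ for window $\ell$. An interval $[t-h,t]$ meets at most two windows. If it meets window $\ell$, then $\ell(t)\ge\ell-1$ and $t\le nw+\rho$. Since $\Omega_j$ is nondecreasing and $\Omega_0=0$, the right side above is at least $\frac12E\sum_\ell\Omega_{\ell-1}V_h^\ell$. Conditioning each term on $\mathcal F_{\ell-1}$ and using (8),

$$E\sum_\ell I_\ell\,\Omega_{\ell-1}\le48\varepsilon\sum_\ell E\big[I_\ell|X_\ell|\big].\tag{11}$$

To bound the left side from below, consider the two martingales

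$$\sum_{\ell\le j}I_\ell\big(\omega_\ell^\pm-E[\omega_\ell^\pm\mid\mathcal F_{\ell-1}]\big),\qquad j\le n,$$

and let $Y$ be the largest absolute value taken by either. Each has final variance at most $ES_h/4$, so Doob's inequality gives $EY^2\le2ES_h$. By (9), $\Omega_j\ge\beta\sum_{\ell\le j}I_\ell-Y$. Consequently

$$\sum_\ell I_\ell\,\Omega_{\ell-1}\ge\tfrac\beta2S_h(S_h-1)-S_hY.\tag{12}$$

Also $ES_h^2\le nES_h$, so the Cauchy–Schwarz inequality gives $E[S_hY]\le\sqrt{2n}\,ES_h$.

*Step 4: All scales.* Each window has at most one scale, so $\sum_hS_h\le n$. Sum (11) and (12) over $h$ and use (10):

$$\frac\beta2\sum_hES_h^2\le192Kn^{3/2}+\sqrt2\,n^{3/2}+\frac{\beta n}2\le193Kn^{3/2}.$$

If $H_n$ is unsettled, then so are all earlier $H_\ell$. In that case $\sum_hS_h=n$, and so $\sum_hS_h^2\ge n^2/\Lambda$. Hence

$$P(H_n\text{ is unsettled})\le\frac{386K\Lambda}{\beta\sqrt n}.$$

For $n=\lceil(772K\Lambda/\beta)^2\rceil$ this is at most $\frac12$, from every initial history. By the Markov property, $E\tau\le2nw+\rho$, which is the required bound. ∎

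A short memory can be regarded as a longer one that ignores its older entries, so THEOREM 1 also bounds the remaining cases. When $\rho=1$ the process is ordinary best response with inertia, and a gentler stretch does better.

**THEOREM 2 [Short Memory]:** *For an absolute constant $C$ and $\varepsilon\le\frac12$:*

*(a) if $\rho<1/\varepsilon$, then $T(M,\rho,\varepsilon)\le C\varepsilon^{-1}M^2(\ln M)^2\exp(15\varepsilon M)$;*

*(b) $T(M,1,\varepsilon)\le C\varepsilon^{-1}M^2(\ln M)^2\exp(60\varepsilon^{3/2}M)$.*

*Proof:* For (a), apply THEOREM 1 with memory $\lceil1/\varepsilon\rceil\le3/(2\varepsilon)$. Part (b) is proved in Section 6. ∎

With binary actions, part (b) gives polynomial time when $\varepsilon=N^{-2/3}$, whatever the pattern of interaction. About $N^{1/3}$ players then revise at once.

## 4. SLOW LEARNING IN SPECIAL GAMES

Both lower bounds are attained by weighted fictitious play in games with binary actions and payoffs linear in opponents' actions.

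**THEOREM 3 [Lower Bounds]:** *Let $\rho\ge1$ and $\varepsilon\le\frac12$.*

*(a) For $M\ge2$, $\ T(M,\rho,\varepsilon)\ge\varepsilon^2M^2\rho^3/18$.*

*(b) For $M\ge4$, $\ T(M,\rho,\varepsilon)\ge\frac1{64}\exp(c\,\varepsilon^2M\rho)-\rho$, where $c=1/130000$.*

*Proof of (a):* Take the RING with $N=M$. Player $i$ receives 1 for matching player $i-1$, modulo $N$, and 0 otherwise. Her belief is the point mass on $a_{-i}^{t-\rho}$. Start from a constant history in which players $1,\dots,\lfloor N/2\rfloor$ play 1 and the rest play 0. We may assume $E\tau<\infty$.

Write recent history as the cyclic word

$$a_1^t,\dots,a_1^{t-\rho+1},\ a_2^t,\dots,a_2^{t-\rho+1},\ \dots$$

At each date, every letter either keeps its value or takes its predecessor's. So until the word is constant, which happens at $\tau$, its ones form a single arc whose ends each advance by at most one letter per period. A player switches only when an end enters her first letter. Each end thus causes switches at least $\rho$ periods apart, all within $[1,\tau-\rho+1]$. The total number $\nu$ of switches is therefore at most $2\tau/\rho$.

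Now put

$$Z^t=\sum_i\Big(a_i^t/\varepsilon+\sum_{s=1}^{\rho-1}a_i^{t-s}\Big).$$

The conditional mean of $a_i^{t+1}-a_i^t$ is $\varepsilon(a_{i-1}^{t+1-\rho}-a_i^t)$, so $Z$ is a bounded martingale. Each player who is off her target contributes $(1-\varepsilon)/\varepsilon$ to the conditional variance of its increment, and $\varepsilon$ to the expected number of switches. Finally, $|Z^\tau-Z^0|\ge\lfloor N/2\rfloor\rho\ge N\rho/3$. Therefore

$$N^2\rho^2/9\le E(Z^\tau-Z^0)^2\le E\nu/\varepsilon^2\le2E\tau/(\varepsilon^2\rho).$$

*Proof of (b):* Suppose first that $\rho\ge2$. Put $L=\min\{\rho,\lceil1/\varepsilon\rceil\}\ge2$, $J=\lfloor\rho/L\rfloor$ and $n=\lfloor M/4\rfloor$. There are two towns, each with $n$ *skeptics* and $n$ *enthusiasts*. The remaining $M-4n$ players have a dominant action, expect last period's play, and affect no one.

Action 0 pays nothing. For a given player, let $u$ be the fraction of the other town's skeptics who play 1, and $v$ the fraction of its enthusiasts who play 0. Action 1 pays $u-v-\varepsilon/4$ to a skeptic and $u-v+\varepsilon/4$ to an enthusiast. The game has strategic complementarities.

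Beliefs are products of empirical frequencies. A player averages opponents of her own kind over the lags $L,2L,\dots,JL$. She averages all others over the lags $1,L+1,\dots,(J-1)L+1$. These rules satisfy ASSUMPTION 1.

Consider an *ideal process*, running over all integer dates, whose targets are prescribed. At multiples of $L$, skeptics have target 1 and enthusiasts have target 0. At other dates the targets are reversed. Let $\zeta_i^t$ equal $a_i^t$ for a skeptic and $1-a_i^t$ for an enthusiast. Then $\zeta_i^t=1$ exactly when $i$'s latest revision fell on a multiple of $L$, so its mean is

$$\mu(t)=\frac{\varepsilon(1-\varepsilon)^{t\bmod L}}{1-(1-\varepsilon)^L}.$$

These means sum to 1 over a cycle, and the smallest is $\mu(-1)\le1/L\le\frac12$. Since $(1-\varepsilon)^{L-1}\ge\frac14$, all are at most $4/L$. At multiples of $L$,

$$\mu(t)-\mu(t-1)=\varepsilon\big(1-\mu(-1)\big)\ge\varepsilon/2.$$

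At other dates this difference is negative.

Apply the actual belief rules to ideal play. Expected payoffs at date $t$ depend on eight averages of the $\zeta$'s, one for each group and each set of lags. Suppose that each differs from its mean by less than $\varepsilon/8$. A skeptic's payoff from action 1 then differs by less than $\varepsilon/4$ from $\mu(t)-\mu(t-1)-\varepsilon/4$. An enthusiast's differs by less than $\varepsilon/4$ from the negative of this number. So all best responses equal the prescribed targets. By LEMMA 4 in Section 7 and $nJL\ge M\rho/14$, this fails at a given date with probability at most

$$p=16\exp(-c\,\varepsilon^2M\rho).$$

If $\rho=1$, take instead $L=2$ and a single town with $n=\lfloor M/2\rfloor$ players of each kind. Action 1 pays the other kind's mean action less $\frac12$. In the ideal process, $\mu(0)\ge\frac12+\frac\varepsilon4$ and $\mu(1)\le\frac12-\frac\varepsilon4$. By Hoeffding's inequality, best responses differ from the prescribed targets at a given date with probability at most $2e^{-n\varepsilon^2/8}\le p$.

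In both cases, start actual play from the ideal recent history and use the same revisions. The two processes agree until the first failure. If $\tau\le t$, actual targets are constant on $[t+1,t+L]$, whereas ideal targets are not. Hence $P(\tau\le t)\le(t+L)p$. Taking $t=\lfloor1/(2p)\rfloor-L$ gives

$$E\tau\ge\frac1{4p}-\frac L2,$$

an inequality that is trivial if this $t$ is negative. Some deterministic initial history has at least this expected time, and $L/2\le\rho$. ∎

**COROLLARY 1 [The Threshold]:** *Let $M\ge4$, $\varepsilon\le\frac12$ and $\rho\ge1/\varepsilon$, and write $T=T(M,\rho,\varepsilon)$. There are absolute positive constants $c_1,C_1$ such that*

$$c_1\big(\varepsilon^2M\rho+\ln(M\rho)\big)\le\ln T\le C_1\big(\varepsilon^2M\rho+\ln(M\rho)\big).$$

*Thus, along any sequence of such parameters, $T$ is bounded by a polynomial in $M\rho$ if and only if $\varepsilon^2M\rho=O(\ln(M\rho))$. If $\varepsilon^2M\rho\le1$, then*

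$$\tfrac1{18}\,\varepsilon^2M^2\rho^3\le T\le C_1\,\varepsilon^2M^2\rho^3\ln^2(\varepsilon M\rho).$$

*Proof:* The upper bounds follow from THEOREM 1. THEOREM 3(a) gives $T\ge M^2\rho/18\ge(M\rho)^{1/4}$, and also $\rho\le9T/8$. THEOREM 3(b) then gives $T\ge\exp(c\,\varepsilon^2M\rho)/136$. Since $\ln T\ge\frac14\ln8$, the constant 136 can be absorbed into $c_1$. ∎

**EXAMPLE [Random Beliefs Can Be Much Slower]:** THEOREM 1 needs beliefs to be a deterministic function of history. Let two players with binary actions each receive 1 for matching and 0 otherwise. In the spirit of Sanchirico's introductory process, let a reviser draw her belief uniformly from the distributions on the actions her opponent has used in the last $\rho\ge2$ periods. Start just after both players have switched.

Until one of them goes $\rho-1$ periods without switching, each switches independently with probability $\varepsilon/2$ per period. Hence

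$$P(\tau\le t)\le2t(1-\varepsilon/2)^{\rho-1}.$$

For $\varepsilon=\rho^{-1/2}$ and large $\rho$, convergence takes a time at least exponential in $\sqrt\rho$. With the same parameters, every rule satisfying ASSUMPTION 1 takes expected time $O(\rho^2\ln^2\rho)$.

## 5. CONCLUSION

When recent history is at least as long as the mean wait between revisions, the single number $\varepsilon^2M\rho$ governs worst-case learning in these games. If it is small, errors of timing accumulate and destroy every cycle, however beliefs process the past. If it is large, players can average away those errors and keep time with the calendar.

Three questions remain open.

- **Short memory.** For $\rho$ much smaller than $1/\varepsilon$ the bounds do not meet. At $\rho=1$ they place the breakdown of polynomial convergence between revision probabilities of about $M^{-2/3}$ and $M^{-1/2}$.
- **The logarithm.** I do not know whether the logarithmic factor in THEOREM 1 is needed.
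- **Other settings.** The proofs use totally ordered actions and bounded memory. They do not cover multidimensional actions or geometric weights on the entire past.

## 6. APPENDIX: PROOF OF THEOREM 2(b)

Regard the rule as having memory $\bar\rho=\lceil1/\varepsilon\rceil$, so that $K=\varepsilon M\bar\rho\le3M/2$, and follow the proof of THEOREM 1. It suffices to establish (9) with

$$\beta=\exp(-8-30\varepsilon^{3/2}M).$$

At scales above $h_0$ we already have $E\omega^\pm\ge\frac12$. If $h_0>1$, then $\varepsilon K\le\frac12$ and the original (9) suffices. Only the scale $h=1$ needs a new construction. In it, each queue acquires its delay gradually.

*Step 1: The coupling.* Put $\lambda=-\ln(1-\varepsilon)\le2\varepsilon$, $q=\lceil\varepsilon^{-1/2}\rceil$ and $\alpha_j=\min(j/q,1)$. Attach to each $(i,t)$ an independent Poisson process of rate $\lambda$ on the real interval $[0,1]$. Let $D_i^t$ indicate that this process has a point. As before, $x$ uses $(U,D)$, $y$ uses $(U,D')$, and queues are defined along $y$.

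Fix a date $t_1\in[1,\bar\rho]$, to be chosen below. For a pair $(i,t)$ of rank $j$, define $D'$ as follows.

- If $t<t_1$, then $D_i'^{\,t}=1$ exactly when process $(i,t)$ has a point in $[0,1-\alpha_j]$ or process $(i,s_{j-1})$ has a point in $(1-\alpha_{j-1},1]$. The second piece is absent if $j=1$.
- If $t=t_1$, only the second piece is read.
- If $t>t_1$, then $D_i'^{\,t}=D_i^{t-1}$.

No piece is read twice. The induction of LEMMA 1 gives $y^t\ge x^t$ before $t_1$, because a fall of $y_i$ uses a point from a date $s^*\le t$ in the same queue. At $t_1$ that date satisfies $s^*\le t_1-1$, so $y^{t_1}\ge\max(x^{t_1-1},x^{t_1})$. Targets depend only on the last profile, so (5) holds at $t_1+1$ and the induction continues as before. Thus $z^t(y)\ge z^t(x)$ for all $t$, and (3) holds with $h=1$ for all $t>t_1$.

*Step 2: The price.* Let $Q$ be the law of $y$'s coins through $t_1$, and let $P_0$ be the true law of the coins through $t_1$. Given $y$'s past, the coin $D_i'^{\,t}$ reads fresh pieces of total length $1-d$. Here $d=0$ if $j>q$. If $j\le q$, then $d=1/q$ before $t_1$ and $d\le1$ at $t_1$.

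The conditional relative entropy of this coin is at most that of the corresponding Poisson counts, namely

$$\lambda\big[(1-d)\ln(1-d)+d\big]\le\lambda d^2.$$

Let $n_t$ be the expected number of players with rank at most $q$ at date $t$, computed when the rule for $t<t_1$ is used at all dates. For $t\le t_1$ this is also the expectation under $Q$. Counting targets and origins as in LEMMA 2,

$$\sum_{t\le\bar\rho}n_t\le q\sum_i(m_i+1)(1+\varepsilon\bar\rho)\le5qM.$$

Choose $t_1$ with $n_{t_1}\le5qM\varepsilon$. By the chain rule for relative entropy,

$$\mathrm{KL}(Q\,\|\,P_0)\le\lambda\,(5M/q+5qM\varepsilon)\le30\varepsilon^{3/2}M.$$

*Step 3: The weights.* Let $\theta=\min(1,dP_0/dQ)$, evaluated at $y$'s coins through $t_1$. The Bretagnolle–Huber inequality (Tsybakov (2009), Lemma 2.6) states that

$$\sum\min(P_0,Q)\ge\tfrac12\exp\big(-\mathrm{KL}(Q\,\|\,P_0)\big).$$

The left side is $E\theta$, so $E\theta\ge\beta$.

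Now repeat the proof of LEMMA 3 with $\theta$ in place of $\mathbf 1_B$. For each path, the coins after $t_1$ have the true law and are independent of $\theta$ and of that path's earlier coins. The law of $y$ entered that proof only through the bound $E[\theta(F(y)-Ef)]\le E(F-Ef)^+$, which still holds because $\theta Q\le P_0$. So $\omega^+=E[\theta\mid x^1,\dots,x^w]$ has the required properties. Reversing the orders gives $\omega^-$. ∎

## 7. APPENDIX: LEMMA FOR THEOREM 3

**LEMMA 4:** *In the ideal process with $\rho\ge2$, let $S$ be the sum of $\zeta_i^t$ over the $n$ players of one group and $J$ successive dates spaced $L$ apart. Then*

$$P\big(|S-ES|\ge\varepsilon nJ/8\big)\le2\exp\big(-\varepsilon^2nJL/9216\big).$$

*Proof:* Write $\zeta_1,\dots,\zeta_J$ for one player's values, $\mu$ for their common mean, and $\kappa=(1-\varepsilon)^L$. Given her earlier values, $\zeta_j$ has mean $p_j=\kappa\zeta_{j-1}+(1-\kappa)\mu$, with $p_1=\mu$. Hence

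$$\sum_j(\zeta_j-\mu)=\sum_j(1+\kappa+\dots+\kappa^{J-j})(\zeta_j-p_j).$$

The coefficients are at most 2, because either $J=1$ or $\kappa\le e^{-1}$.

A Bernoulli variable $\zeta$ with mean $p$ satisfies $Ee^{u(\zeta-p)}\le e^{pu^2}$ for $|u|\le1$. Apply this successively to all $nJ$ variables, using the independence of the players. For $0<\lambda\le\frac14$,

$$E\exp\Big(\pm\lambda(S-ES)-4\lambda^2\sum p_j\Big)\le1,$$

where the sum runs over players and dates and satisfies $\sum p_j\le2ES+|S-ES|$.

Put $d=\varepsilon nJ/8$. Since $\mu\le4/L$ and $\varepsilon L\le\frac32$, we have $2ES+d\le9nJ/L$. Markov's inequality gives

$$P\big(\pm(S-ES)\ge d\big)\le\exp\big(-\lambda d+36\lambda^2nJ/L\big).$$

Take $\lambda=\varepsilon L/576$. ∎
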